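# A Short Proof of the Covering and Doubling Bounds for Tree Representations of Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gromov's embedding and single linkage hierarchical clustering (SLHC) are two standard ways to represent a finite metric space by a tree. Chowdhury, Mémoli and Smith bounded the additive distortion of each in terms of covering numbers and doubling dimension. Their proof builds a second tree on a net and compares the two trees through stability theorems. We prove both results at once by deleting points from a single chain. The argument is self-contained, uses no stability theorem, and improves the constants. It also shows that the diameter can be removed from the bound for SLHC.

## 1 Introduction

In phylogenetics and in clustering, one often replaces a finite metric space $(X,d)$ by a tree metric $t$ on the same set. The loss is measured by the *additive distortion* $\|d-t\|_\infty$. Gromov [5] constructed a tree with distortion at most $2\delta\log_2(2|X|)$, where $\delta$ is the hyperbolicity of $X$. This estimate deteriorates as more points are sampled, even if the shape of the data stays the same.

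Chowdhury, Mémoli and Smith [2, Theorems 7 and 8] replaced $|X|$ by a covering number and deduced a bound in terms of doubling dimension and diameter. They did so both for Gromov's embedding and for SLHC. Their route passes through a net of $X$, a Voronoi partition, and an auxiliary tree on the net. None of these objects appears in the result, which suggests the following.

**Question 1.** *Can the covering number bounds be read directly from the chains that define the two embeddings?*

**An overview of the argument.** In both embeddings, the distance between two points is determined by the most expensive step of an optimal chain joining them. The distortion of the pair is the increase in cost when all interior points of that chain are deleted. We delete them in two stages.

1. Cover $X$ by $N$ balls of radius $\varepsilon$. On reaching a ball, skip past the chain's last visit to it. At most $N$ steps remain, and the cost rises by at most $4\varepsilon$.
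2. Delete every other point, and repeat. After $\lceil\log_2N\rceil$ rounds one step remains. Each round costs at most $2\delta$ for Gromov's embedding, and at most the ultrametricity for SLHC.

Adding the two contributions gives the covering number bound.

We discuss earlier work in §2 and fix notation in §3. In §4 we put the two embeddings in a common form. The two stages are carried out in §5, and the main theorems follow in §6. A further consequence, not needed for the main theorems, is given in §7.

## 2 Related Literature

The only earlier proof of the main theorems that we know is the one in [2]. It combines the following ingredients:

- an approximation of $d$ by a Voronoi pseudometric (Inequality 1 there);
- a packing estimate for nets (Lemma 2);
- two cardinality bounds, one of them quoted from Gromov (Theorems 3 and 4);
- two stability theorems, each proved by transporting chains to the net and back (Theorems 5 and 6);
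- a minimization by calculus.

We keep the halving argument behind the cardinality bounds, which is due to Gromov [5, p. 155], and reprove it as Lemma 2. Lemma 1 replaces the Voronoi construction and both stability theorems. Working at a dyadic radius makes the packing estimate and the calculus unnecessary.

Shortening a chain before halving it has precedents. Gromov's approximation lemma has a version for unions of geodesic segments, in which the number of segments replaces the number of points; see [4, Chapter 2] and [6, Proposition 1.1]. Mémoli and Okutan [7, Theorem 5.1] shorten a path in a poset to a fence and then halve it. Our Lemma 1 is the familiar erasure of loops by last visits, applied to the sets of a cover instead of to single points.

The link between the two embeddings is also known. It is the duality of [2, §4]. The change of variables behind it is, up to an additive constant, the Farris transform of phylogenetics, used for tree fitting in [1]. See [3] for a formulation in terms of bottleneck paths.

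## 3 Preliminaries on metric spaces, chains, and doubling dimension

Throughout, $(X,d)$ is a nonempty finite metric space of diameter $D$, and $\|\cdot\|_\infty$ is the maximum norm on $X\times X$. The *hyperbolicity* $\delta$ and the *ultrametricity* $\nu$ are the least nonnegative numbers such that, for all $x,y,z,w\in X$,

$$d(x,z)+d(y,w)\le\max\big(d(x,y)+d(z,w),\ d(y,z)+d(x,w)\big)+2\delta,\tag{1}$$

$$d(x,z)\le\max\big(d(x,y),d(y,z)\big)+\nu.\tag{2}$$

**Chains.** A *chain* from $x$ to $x'$ is a sequence $x=x_0,\dots,x_m=x'$ in $X$ with $m\ge1$. Its *steps* are the $m$ pairs $(x_i,x_{i+1})$. Given $\Psi:X\times X\to\mathbb R$, the *cost* of the chain is $\max_i\Psi(x_i,x_{i+1})$. We write $\Psi^*(x,x')$ for the least cost of a chain from $x$ to $x'$. The one-step chain shows that $\Psi^*\le\Psi$.

**Covers.** Balls are open and centered in $X$. The *covering number* $N_X(\varepsilon)$ is the least number of balls of radius $\varepsilon$ that cover $X$. The *doubling dimension* $\rho$ is the least number such that every ball is covered by at most $2^\rho$ balls of half its radius. If $D>0$, then $X$ is a ball of radius $2D$, so applying the definition $k$ times gives

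$$N_X(2D/2^k)\le 2^{k\rho}\qquad(k=0,1,2,\dots).\tag{3}$$

In particular, $\rho>0$ whenever $X$ has at least two points.

## 4 A common form for Gromov's embedding and SLHC

The SLHC ultrametric is $u:=d^*$. Gromov's tree (pseudo)metric with base point $p\in X$ is

$$t(x,x'):=d(x,p)+d(x',p)-2\max_{x=x_0,\dots,x_m=x'}\ \min_i\, g(x_i,x_{i+1}),$$

where $g(x,y):=\frac12\big(d(x,p)+d(y,p)-d(x,y)\big)$. To treat them together, set

$$(\Psi,\kappa):=(d,\nu)\ \text{ for SLHC},\qquad(\Psi,\kappa):=(-2g,2\delta)\ \text{ for Gromov's embedding}.$$

The error, $d-u$ or $d-t$ respectively, then equals $\Psi-\Psi^*\ge0$. In both cases, for all $x,y,z\in X$,

$$\Psi(x,z)\le\max\big(\Psi(x,y),\Psi(y,z)\big)+\kappa,\tag{4}$$

$$\Psi(x,z)\le\Psi(y,z)+2d(x,y).\tag{5}$$

For SLHC these follow from (2) and the triangle inequality. For Gromov's embedding, (4) is obtained by putting $w=p$ in (1) and subtracting $d(x,p)+d(y,p)+d(z,p)$ from both sides. Inequality (5) holds because

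$$\Psi(x,z)-\Psi(y,z)=\big(d(x,z)-d(y,z)\big)+\big(d(y,p)-d(x,p)\big)\le 2d(x,y).$$

## 5 Shortening a chain

**Lemma 1** (Skipping). *Let $x_0,\dots,x_m$ be a chain whose points are covered by $N$ sets. Then there is a chain from $x_0$ to $x_m$ with at most $N$ steps, each of the form $(x_i,x_{j+1})$ with $x_i$ and $x_j$ in a common set of the cover.*

*Proof.* Start at $i=0$. While $i<m$, choose a set containing $x_i$, let $j$ be the largest index below $m$ with $x_j$ in that set, and move from index $i$ to index $j+1$. Since $j\ge i$, we advance. The chosen set contains none of $x_{j+1},\dots,x_{m-1}$, so it is never chosen again. ∎

**Lemma 2** (Halving, after Gromov [5]). *If a chain from $x$ to $x'$ has at most $N$ steps and cost at most $s$, then $\Psi(x,x')\le s+\kappa\lceil\log_2N\rceil$.*

*Proof.* Deleting the interior points of odd index turns $m$ steps into $\lceil m/2\rceil$ steps. By (4), it raises the cost by at most $\kappa$. After $\lceil\log_2N\rceil$ rounds, only the step $(x,x')$ remains. ∎

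## 6 Distortion bounds via covering numbers and doubling dimension

We now state the main theorems of [2], with the constants that our proof gives.

**Theorem 3.** *For every base point $p\in X$ and every $\varepsilon>0$, Gromov's embedding satisfies:*

$$\textbf{Covering number bound:}\qquad\|d-t\|_\infty\le4\varepsilon+2\delta\lceil\log_2N_X(\varepsilon)\rceil.$$

*If moreover $D\ge\delta\rho/8$, then:*

$$\textbf{Doubling dimension bound:}\qquad\|d-t\|_\infty\le2\delta+2\delta\rho\Big(4+\log_2\frac D{\delta\rho}\Big).$$

**Theorem 4.** *For every $\varepsilon>0$, SLHC satisfies:*

$$\textbf{Covering number bound:}\qquad\|d-u\|_\infty\le4\varepsilon+\nu\lceil\log_2N_X(\varepsilon)\rceil.$$

*If moreover $D\ge\nu\rho/16$, then:*

$$\textbf{Doubling dimension bound:}\qquad\|d-u\|_\infty\le\nu+\nu\rho\Big(5+\log_2\frac D{\nu\rho}\Big).$$

**Remark 5** (Comparison with the original statements). Since $\lceil\log_2N\rceil\le\log_2(2N)$, the table shows that our hypotheses are weaker and our conclusions at least as strong as those of [2].

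| | [2, Thm. 7] | Theorem 3 | [2, Thm. 8] | Theorem 4 |
|---|---|---|---|---|
| Coefficient of $\varepsilon$ | $12$ | $4$ | $4$ | $4$ |
| Covering term | $\log_2(2N)$ | $\lceil\log_2N\rceil$ | $\log_2(2N)$ | $\lceil\log_2N\rceil$ |
| Constant in the parentheses | $13/2$ | $4$ | $6$ | $5$ |
| Lower bound assumed on $D$ | $\frac{\delta\rho}{6\ln2}$ | $\frac{\delta\rho}{8}$ | $\frac{\nu\rho}{4\ln2}$ | $\frac{\nu\rho}{16}$ |

**Remark 6** (The degenerate case). If $\kappa=0$, letting $\varepsilon\downarrow0$ in the covering number bound shows that the distortion is $0$. The doubling dimension bound is then read as its limiting value $0$. If $\kappa>0$, then $X$ has at least two points, so $D,\rho>0$.

*Proof of Theorems 3 and 4.* Fix $x,x'\in X$ and a chain joining them of cost $r=\Psi^*(x,x')$. Apply Lemma 1 to a cover of $X$ by $N_X(\varepsilon)$ balls of radius $\varepsilon$. By (5), each step of the new chain satisfies

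$$\Psi(x_i,x_{j+1})\le\Psi(x_j,x_{j+1})+2d(x_i,x_j)\le r+4\varepsilon.$$

Lemma 2 now gives both covering number bounds:

$$0\le\Psi(x,x')-\Psi^*(x,x')\le4\varepsilon+\kappa\lceil\log_2N_X(\varepsilon)\rceil.\tag{6}$$

For the doubling dimension bounds, let $\kappa>0$. In both theorems the hypothesis reads $D\ge\kappa\rho/16$, so $k:=\lfloor\log_2\frac{16D}{\kappa\rho}\rfloor$ is nonnegative. Take $\varepsilon=2D/2^k$. Then $4\varepsilon\le\kappa\rho$, and by (3) the right side of (6) is at most

$$\kappa\rho+\kappa(k\rho+1)\le\kappa+\kappa\rho\Big(5+\log_2\frac D{\kappa\rho}\Big).$$

Substituting $\kappa=2\delta$ and $\kappa=\nu$ completes the proof. ∎

## 7 A tight doubling dimension bound for SLHC

Lemma 1 needs a cover of the chain only, not of all of $X$. For SLHC, this lets us dispense with the diameter.

**Proposition 7.** *Every finite metric space satisfies $\|d-u\|_\infty\le4\nu(\rho+1)$. There are spaces with $\nu=1$ and arbitrarily large distortion for which this bound is tight up to an absolute constant factor.*

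*Proof.* Let $x,x'$ attain $E:=\|d-u\|_\infty$. Put $r=u(x,x')$ and $L=d(x,x')=r+E$, and take a chain from $x$ to $x'$ of cost $r$. Each of its points satisfies $d(x,x_i)\le u(x,x_i)+E\le L$. Hence, for any $R>L$, the chain lies in a ball of radius $R$ and is covered by at most $2^{2\rho}$ balls of radius $R/4$.

Apply Lemma 1 to this cover. By (2), each new step satisfies

$$d(x_i,x_{j+1})\le\max\big(d(x_i,x_j),d(x_j,x_{j+1})\big)+\nu\le\max(R/2,r)+\nu.$$

Applying Lemma 2 and letting $R\downarrow L$, we get $L\le\max(L/2,r)+\nu(2\rho+2)$. Since $E\le L$,

$$E/2\le\min(L/2,\,L-r)\le2\nu(\rho+1).$$

For tightness we use a logarithmic variant of the snowflaked path in [2, Appendix B.2]. For $k\ge1$, let $X=\{0,1,\dots,2^k\}$, with $d(i,j)=k+\lceil\log_2|i-j|\rceil$ for $i\ne j$. All nonzero distances lie in $[k,2k]$, so $d$ is a metric. The inequality $|i-l|\le2\max(|i-j|,|j-l|)$ gives $\nu\le1$, and the points $0,1,2$ give equality.

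Consecutive integers are at distance $k$, so $u=k$ off the diagonal and $E=k$. Finally, $\rho\le\log_2|X|\le k+1$, so $4\nu(\rho+1)\le4(k+2)\le12E$. ∎

## 8 Discussion

The covering number bounds rest on two properties of the step cost $\Psi$. By (5), a chain can be made to use each ball of a cover only once, at a price proportional to the radius. By (4), its length can then be halved at price $\kappa$. These two operations account for the two terms of the bound.

The stability theorems of [2] remain of independent interest, since they describe how the trees change under subsampling. The distortion bounds do not depend on them.
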